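# Shallow approximation beyond fixed thresholds: sharp rates on convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venturi, Jelassi, Ozuch and Bruna showed that, on a bounded domain, a deep network with $\ell^1$-bounded weights can be approximated to any fixed accuracy $\epsilon$ by a one-hidden-layer network of polynomial size. The degree of their polynomial grows as a power of $1/\epsilon$. We determine how far this result can be improved. For two hidden layers and any convex domain in $\mathbb R^d$, we identify the worst-case number of units, up to a constant power and factors of $d$ and $\epsilon$. It is an explicit series in the volumes of the coordinate projections of the domain. The lower bound allows the shallow network arbitrary weights and arbitrary continuous activations.

On the Euclidean ball in high dimension the answer is $\exp(\Theta(\epsilon^{-2/3}))$, independently of the dimension and of the width of the target. On the $\ell^q$ ball the exponent is $q/(q+1)$. The same exponents hold at every fixed depth, up to logarithms. For two hidden layers, polynomial approximation survives on Euclidean balls of radius $O(\log^{3/2}d)$ and fails on all larger ones.

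**Keywords:** Neural networks, Depth separation, Ridge functions, Convex geometry

## 1 Introduction

A second hidden layer can save exponentially many neurons (Eldan and Shamir, 2016; Daniely, 2017). The functions that first exhibited this saving oscillate faster and faster as the dimension grows. It is natural to ask what remains of the advantage when the weights and the domain are of constant size.

Venturi et al. (2022, Section 4) gave a general answer. Consider a network whose neurons have incoming weights of bounded $\ell^1$ norm, and let $p$ be the width of its first layer. Suppose that it has two hidden layers, with Lipschitz activations in the first and $\alpha$-Hölder activations in the second. They approximate it within $\epsilon$, on a set of bounded diameter, by a *shallow* (one-hidden-layer) network with
$$\exp\big(O(\epsilon^{-1-2/\alpha}\log(p/\epsilon))\big)$$
units. For $L$ hidden layers and Lipschitz activations, they obtain $\exp(O(\epsilon^{-(L-1)}\log(p/\epsilon)))$ Fourier units on the cube. These bounds leave open which power of $\epsilon$ is correct, whether it grows with the depth, and how large the domain may be.

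We show that the answers are dictated by the shape of the domain $K$. Let $V_n$ be the largest volume of an $n$-dimensional coordinate projection of $K$, and set
$$R(\epsilon)=\sum_{n\ge0}\frac{V_n}{n!\,\epsilon^n}.$$
We prove the following results.

- In section 3.1, we construct on every compact convex set $K$ a two-hidden-layer network with unit $\ell^1$ weights whose shallow approximation requires $c\,\epsilon R(\epsilon)^c$ units (Theorem 3). The approximating units may be arbitrary continuous ridge functions.

- In section 3.2, we show that this lower bound is sharp up to a constant power and factors of $d$ and $\epsilon$: a shallow ReLU network with $d\,(R(\epsilon)/\epsilon)^C$ units always suffices (Theorem 5). The width of the target plays no role. Each further hidden layer costs only a factor $\log(1/\epsilon)$ in the argument of $R$ and a change in the constant $C$.

- In section 4, we evaluate the bounds. For two hidden layers in high dimension, the rate on the Euclidean ball is $\exp(\Theta(\epsilon^{-2/3}))$, or $\exp(\Theta(\epsilon^{-2/(3\alpha)}))$ in the Hölder case. On the cube its logarithm is $\Theta(\log d+1/\epsilon)$. An explicit ReLU network attains the Lipschitz exponents. We also find the exact radius at which polynomial approximation breaks down.

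### 1.1 Related works

Approximation at a fixed threshold was introduced by Safran et al. (2019), for Lipschitz radial functions. It does not extend to all Lipschitz functions when the shallow weights are bounded (Safran et al., 2025). For Lipschitz targets and mean squared error, sharp rates are known for random features on the cube (Hsu et al., 2021) and for shallow networks under product measures (Zhu and Ren, 2027). In the latter setting, the logarithm of the width on the unit ball is of order $\epsilon^{-2}$ in high dimension. We consider uniform error and targets with bounded weights, a class close to the multilayer spaces of E and Wojtowytsch (2020). Separations for such classes in fixed dimension, measured by norm instead of width, appear in Maiale (2026). We know of no earlier matching bounds for the rates of Venturi et al. (2022).

Arguments from communication complexity were applied to shallow networks by Martens et al. (2013) and Safran et al. (2025). The lower bound closest to ours is that of Zhu and Ren (2027), whose matrix rank test handles arbitrary ridge functions on a cube. Rescaling their example is another way to obtain a lower bound when $K$ contains a large coordinate cube, as the $\ell^q$ balls do. Our construction needs only a projection of large volume, which is what makes a characterization possible.

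Several of our tools have known origins. Lemma 6 adapts the separating-tree and cell-counting method of Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006). Passing through Fourier networks, which are closed under products, is the strategy of Venturi et al. (2022), and sampling them is Maurey's method as used by Barron (1993). Proposition 7 is classical analysis, but it borrows from quantum algorithms. Its use of the Cayley transform comes from Kothari and O'Donnell (2023), and its composition rule is modelled on Belovs et al. (2024). A cost nearly linear in $1/\epsilon$ at every depth is known for the quantum estimation of nested expectations (Blanchet et al., 2025; Sun et al., 2026).

## 2 Preliminaries

### 2.1 Neural networks

Fix a set $\mathcal U\subset\mathbb R^d$ of admissible first-layer weights. For $L\ge2$ and $\alpha\in(0,1]$, let $\mathcal N_{L,\alpha}$ be the class of functions
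$$f(x)=a^Tx^{(L)},\qquad x^{(0)}=x,\qquad x^{(k)}=\sigma^{(k)}\big(A^{(k)}x^{(k-1)}\big),$$
with arbitrary finite widths, subject to the following conditions.

- The rows of $A^{(1)}$ lie in $\mathcal U$. The vector $a$ and the rows of the other matrices have $\ell^1$ norm at most $1$.
- The activations act coordinatewise, may differ from unit to unit, and vanish at $0$.
- The activations of layers $1,\dots,L-1$ are $1$-Lipschitz. Those of layer $L$ satisfy $|\sigma(s)-\sigma(s')|\le|s-s'|^\alpha$.

Biases are part of the activations. Requiring $\sigma(0)=0$ only changes the output by a constant. When $\mathcal U$ is the unit $\ell^1$ ball, these are the networks of Venturi et al. (2022), normalized and with real output.

### 2.2 Approximation rates

Let $\mathcal F_N$ be the set of sums $\sum_{i=1}^N\sigma_i(w_i^Tx)$, with any $w_i\in\mathbb R^d$ and any continuous $\sigma_i$.

**Definition 1.** Given a domain $K$, we denote by $N_{L,\alpha}(\epsilon)$ the least $N\ge1$ such that every $f\in\mathcal N_{L,\alpha}$ is within $\epsilon$ of some element of $\mathcal F_N$, uniformly on $K$.

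A sequence of functions $f^{(d)}$ is *fixed-threshold approximable* if, for each fixed $\epsilon>0$, it is uniformly $\epsilon$-approximated by shallow ReLU networks with size and weights polynomial in $d$.

### 2.3 Domain assumptions

**Assumption 1.** The set $K\subset\mathbb R^d$ is nonempty, compact and convex. The set $\mathcal U$ is nonempty, convex and symmetric. Moreover, $|u^Tx|\le1$ for all $u\in\mathcal U$ and $x\in K$.

This assumption is in force unless stated otherwise. Write $U\in\mathcal U^n$ for an $n\times d$ matrix with rows in $\mathcal U$, and define
$$V_0=1,\qquad V_n=\sup_{U\in\mathcal U^n}\operatorname{vol}_n(UK),\qquad R(\epsilon)=\sum_{n\ge0}\frac{V_n}{n!\,\epsilon^n}.$$
When $\mathcal U$ is the $\ell^1$ ball, this agrees with the definition in the introduction (see appendix C). Clearly $V_n\le2^n$ and $V_{n+m}\le V_nV_m$. Together with the multinomial theorem, these give
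$$R(\epsilon)\le e^{2/\epsilon},\qquad R(\epsilon/k)\le R(\epsilon)^k\quad\text{for integers }k\ge1.\tag{1}$$
Thus a constant factor in the accuracy changes $R$ by at most a constant power.

For a probability vector $\mu\in\mathbb R^p$, let $\|y\|_\mu^2=\sum_j\mu_jy_j^2$. The *uniform entropy* $H(t)$ is the supremum of $\log|\mathcal X|$ over all $p$, $\mu$, $U\in\mathcal U^p$ and $\mathcal X\subset K$ such that $\|U(x-x')\|_\mu>t$ for distinct $x,x'\in\mathcal X$. In each of these seminorms, $K$ contains a $t$-net with at most $e^{H(t)}$ points. The usual volume argument gives $H(t)\le d\log(1+2/t)$.

### 2.4 Notation

The letters $c,C$ denote positive absolute constants, and $C_L$ a constant depending only on $L$. Their values may change between occurrences. We write $B_q^d$ for the unit $\ell^q$ ball, $\mathbb D$ for the open unit disc and $\mathbb H$ for the open upper half-plane.

Let $\mathcal A$ be the space of functions $F(y)=\int e^{i\xi^Ty}\,d\nu(\xi)$ on $\mathbb R^p$, with $\nu$ a complex measure, such that
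$$\|F\|_{\mathcal A}=\int(1+\|\xi\|_1)^{1/4}\,d|\nu|(\xi)<\infty.$$
This is a Banach algebra. Its norm dominates the uniform norm and is invariant under translation and complex conjugation.

## 3 The cost of removing hidden layers

For two hidden layers and Lipschitz activations, the results of this section combine with (1) into the following statement.

**Theorem 2.** For every $K$ and $\mathcal U$ satisfying Assumption 1 and every $\epsilon\in(0,1/64]$,
$$c\,\epsilon\,R(\epsilon)^c\ \le\ N_{2,1}(\epsilon)\ \le\ d\,\big(R(\epsilon)/\epsilon\big)^C.$$

To see why $R$ appears, consider a second-layer neuron that averages $n$ first-layer units. One of these units must move by $n\epsilon$ to shift the average by $\epsilon$. The neuron therefore sees an $n$-dimensional image of $K$ at resolution $n\epsilon$. The $n$-th term of $R(\epsilon)$ is the volume of the largest such image in these units, up to a factor $e^n$.

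### 3.1 The lower bound

**Theorem 3.** For all $L\ge2$, $\alpha\in(0,1]$ and $\epsilon\in(0,1/2]$,
$$N_{L,\alpha}(\epsilon^\alpha/32)\ \ge\ c\,\epsilon\,R(\epsilon)^c.$$

The proof attaches to a function $g$ on $K$ its *midpoint kernel* $(x,x')\mapsto g((x+x')/2)$. The rank of a kernel is the least number of products $\varphi(x)\psi(x')$ that sum to it. After a slight smoothing, a bounded shallow network has a midpoint kernel of nearly low rank, even if its individual units are huge and cancel one another.

**Lemma 4.** Let $g$ be a sum of $N$ continuous, complex-valued ridge functions with $|g|\le1$ on a compact convex set $K$, and let $\delta\in(0,1/2]$. There is a continuous function $\tilde g$ on $K$ such that:

1. for each $x\in K$, the value $\tilde g(x)$ is within $\delta$ of the convex hull of $g((1-\delta)x+\delta K)$;
2. the midpoint kernel of $\tilde g$ has rank at most $(N/\delta)^C$.

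The hard functions are the real and imaginary parts of $\exp(i\sum_jh_j(u_j^Tx))$, suitably scaled, with random piecewise linear $h_j$. They are relatives of the piecewise oscillatory functions of Venturi et al. (2022). The Rogers–Shephard inequality shows that their midpoint kernels have small operator norm whenever $UK$ has large volume. The details are in appendix A.

**Remark.** Some power of $\epsilon$ must appear in Theorem 3. For $K=\mathcal U=[-1,1]$, one ridge function suffices, while $R(\epsilon)=1+2/\epsilon$.

### 3.2 The upper bound

**Theorem 5.** Let $L\ge2$, $\alpha\in(0,1]$ and $\epsilon\in(0,1/2]$. Set
$$\epsilon_L=\frac{\epsilon}{\log^{L-2}(2/\epsilon)},\qquad B=\big(R(\epsilon_L)/\epsilon\big)^{C_L}.$$
Every $f\in\mathcal N_{L,\alpha}$ is within $2\epsilon^\alpha$, uniformly on $K$, of a network $a_0+\sum_{k=1}^Na_k(u_k^Tx+b_k)_+$ with
$$N\le B\,\min\{d,\ 1+H(1/B)\},\qquad u_k\in\mathcal U,\qquad|b_k|\le1,\qquad\sum_k|a_k|\le B.$$

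The proof estimates the norm in $\mathcal A$ of an approximant, instead of counting its frequencies. We cover $K$ by balls of radius $t$ in a seminorm $\|U\cdot\|_\mu$ determined by the weights of the target. For $L=2$, approximation on one ball has logarithmic cost $O(t/\epsilon)$, and gluing the pieces adds the entropy of the cover. The next lemma shows that both costs can be brought down to $O(1+\log R(\epsilon))$ at the same scale.

**Lemma 6.** There is an absolute constant $C_0$ with the following properties.

1. If $V_k\le e^\Lambda s^k$ for all $k\ge0$, then $H(C_0s)\le\max\{1,32\Lambda\}$.
2. If $n=\lceil1+\log R(\epsilon)\rceil$, then $H(eC_0n\epsilon)\le32n$.

The local estimate is the main step. Its difficulty is that a ball for $\|\cdot\|_\mu$ controls the first-layer inputs only in mean square, so individual neurons may still range over very long intervals.

**Proposition 7.** Let $\Phi:\mathbb R^p\to\mathbb R$ be a unit in hidden layer $L\ge2$ of a network whose first layer is $y\mapsto(\phi_j(y_j))_{j\le p}$. Assume that all activations are $1$-Lipschitz and vanish at $0$, and that all weight rows have $\ell^1$ norm at most $1$. There is a probability vector $\mu$, depending only on the weights, with the following property. For each $\delta\in(0,1/2]$, some real $F\in\mathcal A$ satisfies
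$$\sup_{\|y\|_\mu\le1}|F(y)-\Phi(y)|\le\delta,\qquad\log\|F\|_{\mathcal A}\le C_L\,\delta^{-1}\log^{L-2}(2/\delta).$$

To prove it, we represent each neuron by a holomorphic map $\mathbb D\to\mathbb H$ whose value near $1$ approximates the output of the neuron. Such maps can be averaged and composed exactly. We truncate a power series only once, at the last layer, so degrees do not multiply with the depth. The proofs are in appendix B.

**Remark.** Since $\sum_k|a_k|\le B$, each ReLU may be replaced by a univariate approximation with error $\epsilon/B$. Up to constants, Theorem 5 therefore holds for every activation satisfying Assumption 1.2 of Venturi et al. (2022).

## 4 Some cases of interest

Let $K=B_q^d$ with $q\in[1,\infty]$, and let $\mathcal U=B_1^d$. For $q=2$, everything below also holds for the larger set $\mathcal U=B_2^d$. Put $\theta=q/(q+1)$, with $\theta=1$ when $q=\infty$. The two corollaries are proved in appendix C.

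**Corollary 8 (Balls and cubes).** There are positive constants $c_1,C_1,\epsilon_0$, depending only on $L,\alpha,q$, such that the following holds for $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-\theta/\alpha}$. If $q<\infty$, then
$$c_1\,\epsilon^{-\theta/\alpha}\ \le\ \log N_{L,\alpha}(\epsilon)\ \le\ C_1\,\epsilon^{-\theta/\alpha}\log^{\theta(L-2)}(1/\epsilon).$$
If $q=\infty$, then
$$\max\big\{d/2,\ \exp(c_1\epsilon^{-1/\alpha})\big\}\ \le\ N_{L,\alpha}(\epsilon)\ \le\ d\,\exp\big(C_1\epsilon^{-1/\alpha}\log^{L-2}(1/\epsilon)\big).$$
The upper bounds hold in every dimension.

For sets of bounded Euclidean diameter, the exponent $\epsilon^{-1-2/\alpha}\log(p/\epsilon)$ of Venturi et al. (2022) can thus be lowered to $\epsilon^{-2/(3\alpha)}$, and no further. On the cube, their power $\epsilon^{-(L-1)}$ can be lowered to $\epsilon^{-1}$ up to logarithms, and the optimal size at a small fixed threshold is linear in $d$.

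We can also say how much their assumption of a bounded domain can be relaxed.

**Corollary 9 (Critical radius).** Let $r_d\ge1$. Every sequence $f^{(d)}\in\mathcal N_{2,1}$ is fixed-threshold approximable on $r_dB_q^d$ if and only if
$$r_d=O\big((\log d)^{1+1/q}\big).$$

The hard functions of Theorem 3 have oscillating activations. On $\ell^q$ balls, ordinary ReLUs with unit $\ell^1$ weights are enough.

**Example 1.** Let $n$ be odd, $m=4n\le d$ and $\epsilon=\frac12m^{-1-1/q}$. Define
$$S(x)=\frac1m\sum_{j=1}^m(x_j)_+,\qquad f(x)=\frac12\Big(S(x)-\frac{n-1}2\,\epsilon\Big)_+-\frac12\Big(S(x)-\frac{n+1}2\,\epsilon\Big)_+.$$
If an element of $\mathcal F_N$ is within $\epsilon/100$ of $f$ on $B_q^d$, then $N\ge c\,\epsilon\exp(c\,\epsilon^{-\theta})$. The proof is in section A.3.

**Remark.** For $L\ge3$, our bounds differ by the logarithms in $\epsilon_L$, and we do not settle whether these are needed. On the cube, we show that the factors $d$ and $e^{c/\epsilon}$ are each necessary, but not that their product is.

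## Appendix A. Proofs of lower bounds

We regard kernels on a probability space as operators on $L^2$. Duality between the operator norm and the trace norm gives
$$|\langle M,M'\rangle|\le\|M\|_{\mathrm{op}}\,\sqrt{\operatorname{rank}M'}\ \sup|M'|,\tag{2}$$
where the inner product is the Hilbert–Schmidt one.

### A.1 Proof of Lemma 4

Write $g=\sum_{i\le N}\sigma_i(w_i^Tx)$. Since $g$ factors through a linear map into $\mathbb R^N$, we may replace $K$ by its image and work in the affine hull of that image. Its dimension is $k\le N$, and the case $k=0$ is trivial. By John's theorem, an affine change of variables gives $B_2^k\subset K\subset kB_2^k$. After adjusting the $\sigma_i$, we may assume $\|w_i\|_2=1$. Set $n=4N^2$.

**Smoothing.** Take a smooth product probability density obtained by rescaling a fixed bump to $[-h,h]^k$, with $h=1/(2n\sqrt k)$. Its derivative in any unit direction has $L^1$ norm at most $Cnk$. Let $\rho$ be its $n$-fold convolution, which is supported in $\frac12B_2^k$. Then
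$$G(z)=\int g\big((1-\delta)z+\delta z'\big)\rho(z')\,dz'=\sum_i\gamma_i(w_i^Tz)$$
with smooth profiles $\gamma_i$. For $x\in K$, the value $G(x)$ lies in the convex hull named in the lemma.

For $z$ in the larger set $K'=K+\frac\delta2B_2^k$, the integral still evaluates $g$ only on $K$. We differentiate $n$ times, placing one derivative on each convolution factor. For $z\in K'$ and any vectors $e_1,\dots,e_n$, this yields
$$\Big|\sum_i\gamma_i^{(n)}(w_i^Tz)\prod_{l=1}^nw_i^Te_l\Big|\le(Cnk/\delta)^n\prod_{l=1}^n\|e_l\|_2.\tag{3}$$

**Grouping the directions.** Let $\kappa=\delta/(6N^2)$, and join $i$ to $j$ when $\min_\pm\|w_i\pm w_j\|_2<\kappa$. Fix a connected component $I$ of this graph. After changing signs, all $w_i$ with $i\in I$ are within $N\kappa$ of one unit vector $w$.

Let $z_0+v$ and $z_0-v$ respectively maximize and minimize $w^Tz$ on $K'$. For $x\in K$, both $w^T(z_0+v-x)$ and $w^T(x-z_0+v)$ are at least $\delta/2$. Replacing $w$ by $w_i$ changes them by at most $3N^2\kappa=\delta/2$. Hence $|w_i^T(x-z_0)|\le w_i^Tv$ on $K$, and in particular $w_i^Tv>0$. For $i\in I$, define
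$$a_i(x)=\frac{w_i^T(x-z_0)}{w_i^Tv}\in[-1,1],\qquad\beta_i(\tau)=\gamma_i\big(w_i^T(z_0+\tau v)\big).$$
Then $\gamma_i(w_i^Tx)=\beta_i(a_i(x))$.

**Isolating one group.** For $i\in I$ and $j\notin I$, the component of $w_i$ orthogonal to $w_j$ has length at least $\kappa/2$. So there is a vector $e_{ij}$ with
$$w_j^Te_{ij}=0,\qquad w_i^Te_{ij}=w_i^Tv,\qquad\|e_{ij}\|_2\le2\|v\|_2/\kappa.$$
With $r=N-|I|$, consider the homogeneous polynomial
$$\chi(\xi)=(\xi^Tv)^{r|I|}-\prod_{i\in I}\Big((\xi^Tv)^r-\prod_{j\notin I}\xi^Te_{ij}\Big).$$
It vanishes at $w_j$ for $j\notin I$, and equals $(w_i^Tv)^{r|I|}$ at $w_i$ for $i\in I$.

For $x\in K$ and $0\le l<N$, the polynomial $\chi(\xi)\,(\xi^T(x-z_0))^l\,(\xi^Tv)^{n-r|I|-l}$ is a signed sum of at most $2^N+1$ products of $n$ linear forms. Apply (3) to each product, at the point $z=z_0+\tau v$. We obtain
$$\Big|\sum_{i\in I}a_i(x)^l\,\beta_i^{(n)}(\tau)\Big|\le P^n\quad\text{for }|\tau|\le1,\qquad\text{where }P=(N/\delta)^C.\tag{4}$$

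**Truncation.** Let $c_{i,m}=\frac12\int_{-1}^1\beta_i^{(n)}(\tau)e^{-\mathrm i\pi m\tau}\,d\tau$. Integrating the Fourier series of $\beta_i^{(n)}$ a total of $n$ times gives
$$\beta_i(a)=p_i(a)+\sum_{m\ne0}(\mathrm i\pi m)^{-n}c_{i,m}\,e^{\mathrm i\pi ma}\qquad(|a|\le1),$$
where $p_i$ is a polynomial of degree at most $n$.

Fix $x$ and $m\ne0$, and interpolate $a\mapsto e^{\mathrm i\pi ma}$ at the distinct values among the $a_i(x)$, $i\in I$. In Newton's formula, the divided difference of order $l$ is at most $(\pi|m|)^l/l!$ in modulus. The corresponding basis polynomial has coefficients of total modulus at most $2^l$. The interpolant thus has degree less than $N$ and coefficients of total modulus at most $e^{2\pi}|m|^{N-1}$. By (4),
$$\Big|\sum_{i\in I}c_{i,m}\,e^{\mathrm i\pi ma_i(x)}\Big|\le e^{2\pi}|m|^{N-1}P^n.$$

Let $\tilde g$ be obtained from $G$ by discarding the terms with $|m|>D$ in every group. Then $|G-\tilde g|\le CNP^nD^{N-n}$ on $K$. Since $n-N\ge n/2$, this is at most $\delta$ for $D=\lceil(CNP/\delta)^2\rceil$. Each $a_i$ is affine, so the midpoint kernel of $\tilde g$ has rank at most $N(n+1+2D)\le(N/\delta)^C$. ∎

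### A.2 Proof of Theorem 3

By inserting identity layers, it suffices to treat $L=2$. We may assume $R(\epsilon)^{1/2000}>4$, since otherwise the claim is trivial.

**Choice of a projection.** From $n!\ge(n/e)^n$, $2000>192\pi e$ and (1), we have
$$R(\epsilon)^{1/2000}\le R(2000\epsilon)\le1+\sum_{n\ge1}2^{-n}\frac{V_n}{(96\pi n\epsilon)^n}.$$
Hence there are $n\ge1$ and $U\in\mathcal U^n$, with rows $u_j$, such that $s=2\pi n\epsilon$ and $Y=UK/s$ satisfy
$$\operatorname{vol}(Y)/48^n\ge R(\epsilon)^{1/2000}/4.\tag{5}$$

**A kernel of small norm.** Let $\beta$ be the trapezoid that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $[-1,1]$ and is linear in between. For independent fair bits $\omega_{jk}\in\{0,1\}$, set
$$h_j(\tau)=\pi\sum_{k\in\mathbb Z}\omega_{jk}\,\beta(\tau-k),\qquad\Phi(y)=\exp\Big(i\sum_{j=1}^n\big(h_j(y_j)-h_j(0)\big)\Big).$$
Each $h_j$ is $2\pi$-Lipschitz. Let $M$ be the midpoint kernel of $\Phi$ on $Y$, with the uniform probability measure. For independent uniform points $a,a',b,b'\in Y$,
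$$\|M\|_{\mathrm{op}}^4\le\operatorname{tr}\big((MM^*)^2\big)=\mathbb E\;\Phi\big(\tfrac{a+b}2\big)\,\overline{\Phi\big(\tfrac{a'+b}2\big)}\,\Phi\big(\tfrac{a'+b'}2\big)\,\overline{\Phi\big(\tfrac{a+b'}2\big)}.$$
The constants $h_j(0)$ cancel in this product.

Suppose that $|a_j-a'_j|\ge3$ and $|b_j-b'_j|\ge3$ for some $j$. In coordinate $j$, the largest of the four midpoints is then at distance at least $3/2$ from the other three. If $k$ is an integer nearest to it, the product depends on $\omega_{jk}$ only through a factor $(-1)^{\omega_{jk}}$. Its average over the bits is therefore zero. It follows that
$$\mathbb E_\omega\|M\|_{\mathrm{op}}^4\le\sum_{E\subset[n]}\mathbb P\big(\|(a-a')_E\|_\infty<3\big)\;\mathbb P\big(\|(b-b')_{E^c}\|_\infty<3\big).$$

Let $Y_E$ be the projection of $Y$ on the coordinates in $E$, with volume $1$ if $E$ is empty. The inequality of Rogers and Shephard (1958) states that $\operatorname{vol}(Y_E)$ times the volume of any fibre of this projection is at most $\binom n{|E|}\operatorname{vol}(Y)$. So the density of $a_E$ is at most $2^n/\operatorname{vol}(Y_E)$. Also, $\operatorname{vol}(Y)\le\operatorname{vol}(Y_E)\operatorname{vol}(Y_{E^c})$. Each summand above is thus at most $6^n4^n/\operatorname{vol}(Y)$, and we can fix the bits so that
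$$\|M\|_{\mathrm{op}}^4\le48^n/\operatorname{vol}(Y).\tag{6}$$

**The networks.** Define
$$S(x)=\frac1n\sum_{j=1}^n\frac s{2\pi}\big(h_j(u_j^Tx/s)-h_j(0)\big),$$
so that $e^{iS(x)/\epsilon}=\Phi(Ux/s)$. Since $\min\{2,|\tau|\}\le2|\tau|^\alpha$, the functions
$$f_1=\tfrac12\epsilon^\alpha\big(\cos(S/\epsilon)-1\big),\qquad f_2=\tfrac12\epsilon^\alpha\sin(S/\epsilon)$$
belong to $\mathcal N_{2,\alpha}$. Suppose that both are within $\epsilon^\alpha/32$ of elements of $\mathcal F_N$. Then some sum $g$ of $2N$ ridge functions is within $1/8$ of $e^{iS/\epsilon}$ on $K$.

Apply Lemma 4 to $g/2$ with $\delta=\epsilon/16$, and double the result. Moving from $x$ to a point of $(1-\delta)x+\delta K$ changes $S$ by at most $2\delta$. We therefore obtain a function $\tilde g$, with midpoint kernel of rank at most $(2N/\delta)^C$, such that
$$|\tilde g-e^{iS/\epsilon}|\le\tfrac18+2\delta/\epsilon+2\delta\le\tfrac12\quad\text{on }K.$$

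For $y\in Y$, let $\lambda(y)$ be the point of least Euclidean norm in $K$ with $U\lambda(y)/s=y$. This map is Borel. The kernel $M'(y,y')=\tilde g((\lambda(y)+\lambda(y'))/2)$ is pointwise within $1/2$ of the unimodular kernel $M$. By (2),
$$\tfrac12\le\tfrac32\,\|M\|_{\mathrm{op}}\,(2N/\delta)^{C/2}.$$
Together with (5) and (6), this gives $N\ge c\,\epsilon R(\epsilon)^c$. ∎

### A.3 Proof for Example 1

We use the dual-polynomial method of Sherstov (2011) and Shi and Zhu (2009). Split the first $m$ coordinates into $n$ blocks, each indexed by $\mathbb Z_4$. For $a,b\in\mathbb Z_4^n$, let the $j$-th block of $x_a$ be $m^{-1/q}e_{a_j}$, and let that of $x'_b$ be $-m^{-1/q}(e_{b_j}+e_{b_j+1})$. With all other coordinates zero, both points lie in $B_q^d$.

Let $\gamma$ take the values $-1,-1,1,1$ at $0,1,2,3$, and apply it coordinatewise. At the point $(x_a+x'_b)/2$, the value $S/\epsilon$ is the number of $j$ with $\gamma(a_j-b_j)=1$. Hence $4f/\epsilon-1$ equals the majority $\operatorname{Maj}(\gamma(a-b))\in\{\pm1\}$ there.

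Given an approximation of $f$ within $\epsilon/100$, apply Lemma 4 as in section A.2, now with $\delta=\epsilon/100$. We obtain a matrix $M'$ of rank at most $(N/\delta)^C$ with
$$\big|M'(a,b)-\operatorname{Maj}(\gamma(a-b))\big|\le\tfrac4{100}+4\delta/\epsilon+2\delta<\tfrac16.$$

By Paturi (1992), no polynomial of degree at most $cn$ approximates $\operatorname{Maj}$ within $1/3$ on $\{\pm1\}^n$. By duality, there is a function $\psi$ on $\{\pm1\}^n$ with $\mathbb E|\psi|=1$ and $\mathbb E[\psi\operatorname{Maj}]\ge1/3$, whose Walsh coefficients $\hat\psi(E)$ vanish for $|E|\le cn$.

The Fourier coefficients of $\gamma$ on $\mathbb Z_4$ vanish at $0$ and $2$, and have modulus $2^{-1/2}$ at $\pm1$. The convolution kernel $M(a,b)=\psi(\gamma(a-b))$ therefore has norm $\max_E|\hat\psi(E)|\,2^{-|E|/2}\le2^{-cn/2}$. On the other hand, $|\langle M,M'\rangle|\ge1/6$. By (2), $(N/\delta)^C\ge2^{cn}/49$. Since $4n=(2\epsilon)^{-\theta}$, the claim follows. ∎

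## Appendix B. Proofs of upper bounds

### B.1 Proof of Lemma 6

The splitting and counting steps follow Rudelson and Vershynin (2006). We sample coordinates at all scales at once, with a different cell size at each scale.

Let $t=C_0s$. Let $\mathcal X\subset K$ have pairwise distances greater than $t$ in a seminorm $\|U\cdot\|_\mu$, and suppose that $h=\log|\mathcal X|\ge1$. We must show that $h\le32\Lambda$.

**Sampling.** For distinct $x,x'\in\mathcal X$, there is a level $k\ge0$ with
$$\mu\{j:|u_j^T(x-x')|>2^{k-1}t\}\ge8^{-k}/4.$$
Indeed, otherwise their squared distance would be at most $t^2/4+\sum_k4^kt^28^{-k}/4<t^2$.

For each of the finitely many levels that occur, draw a list $I_k$ of $\lceil96h\rceil8^k$ independent indices from $\mu$. Consider a pair of level $k$. By Chernoff's bound, the inequality $|u_j^T(x-x')|>2^{k-1}t$ holds for at least a fraction $8^{-k-1}$ of $I_k$, except with probability $e^{-3h}$. There are at most $e^{2h}$ pairs, so we can fix lists that work for all of them.

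Let $I$ be the disjoint union of the lists, with repetitions kept distinct. For $j\in I_k$, set
$$\tau_j=4\cdot2^{k/2},\qquad X_j(x)=\frac{u_j^Tx}{s\tau_j}.$$
Then $\sum_{j\in I}\tau_j^{-8}\le97h\cdot4^{-8}\sum_k2^{-k}\le h/4$.

**Splitting.** Let $\mathcal Y\subset\mathcal X$ have at least two points. We claim that, for some $j\in I$ and $a\in\mathbb Z$, the sets $\mathcal Y_-=\mathcal Y\cap\{X_j\le a\}$ and $\mathcal Y_+=\mathcal Y\cap\{X_j\ge a+1\}$ are nonempty and satisfy
$$|\mathcal Y_-|^{1/2}+|\mathcal Y_+|^{1/2}\ge|\mathcal Y|^{1/2}.\tag{7}$$

Suppose not, and give $\mathcal Y$ the uniform measure. For every integer $a$ above a median of $X_j$,
$$\mathbb P(X_j\ge a+1)^{1/2}\le1-\mathbb P(X_j\le a)^{1/2}\le\mathbb P(X_j\ge a)\le\tfrac12.$$
So the upper tail at least halves at each step, and the same is true of the lower tail. Thus $X_j$ deviates from its median by $\lambda$ or more with probability at most $4\cdot2^{-\lambda}$. For independent $x,x'\in\mathcal Y$, this gives $\mathbb P(|X_j(x)-X_j(x')|\ge2\lambda)\le8\cdot2^{-\lambda}$. By the choice of the lists,
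$$\frac12\le\mathbb P(x\ne x')\le\sum_k\frac{8^{k+1}}{|I_k|}\sum_{j\in I_k}\mathbb P\Big(|X_j(x)-X_j(x')|>\frac{C_02^{k/2}}8\Big)\le\sum_{k\ge0}8^{k+2}\,2^{-C_02^{k/2}/16}.$$
This is false for $C_0$ large, which proves the claim.

**Counting cells.** For $E\subset I$ and $b\in\mathbb Z^E$, say that $\mathcal Y$ *shatters* $(E,b)$ if the following holds. For every $E'\subset E$, some point of $\mathcal Y$ has $X_j\le b_j$ on $E'$ and $X_j\ge b_j+1$ on $E\setminus E'$. Let $\operatorname{sh}(\mathcal Y)$ count the shattered pairs, including the empty one.

Take a split as in (7). A pair shattered by both $\mathcal Y_-$ and $\mathcal Y_+$ cannot involve the index $j$. Appending $(j,a)$ to it gives a pair shattered by $\mathcal Y$ and by neither part. Hence $\operatorname{sh}(\mathcal Y)\ge\operatorname{sh}(\mathcal Y_-)+\operatorname{sh}(\mathcal Y_+)$, and induction gives $\operatorname{sh}(\mathcal X)\ge e^{h/2}$.

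If $\mathcal X$ shatters $(E,b)$, the compact convex set $(X_j)_{j\in E}(K)$ meets every closed orthant centred at any point of the cell $b+[0,1]^E$. By separation, it contains that cell. For a given $E$, the number of such cells is therefore at most $e^\Lambda\prod_{j\in E}\tau_j^{-1}$. This number is an integer, so it is also at most the eighth power of that bound. Summing over $E$,
$$e^{h/2}\le e^{8\Lambda}\prod_{j\in I}(1+\tau_j^{-8})\le e^{8\Lambda+h/4}.$$
This proves part 1.

For part 2, let $s=en\epsilon$. For $k\le n$ we have $V_k\le R(\epsilon)\,k!\,\epsilon^k\le R(\epsilon)(n\epsilon)^k$, and in particular $V_n\le s^n$. Submultiplicativity then gives $V_k\le R(\epsilon)s^k$ for all $k$, and part 1 applies. ∎

### B.2 Proof of Proposition 7

Let $F:\mathbb D\times\mathbb R^p\to\mathbb H$ be holomorphic in its first variable, with expansion $F(\zeta,y)=\sum_kF_k(y)\zeta^k$. For $M\ge2$, call $F$ *$M$-admissible* if $F_0$ is constant and
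$$\|F_k\|_{\mathcal A}\le M^k\operatorname{Im}F_0\qquad(k\ge1).$$
This property is preserved by positive linear combinations and by adding real constants.

**Lemma 10.** If $F,G$ are $M$-admissible and $\Psi:\mathbb H^2\to\mathbb H$ is holomorphic, then $\Psi(F,G)$ is $18M$-admissible.

*Proof.* Let $\Psi_0=\Psi(F_0,G_0)$. On $\mathbb D^2$, consider the function
$$(a,b)\mapsto\frac{\Psi(F_0+a\operatorname{Im}F_0,\ G_0+b\operatorname{Im}G_0)-\Psi_0}{\operatorname{Im}\Psi_0}.$$
It vanishes at the origin, and its imaginary part plus $1$ is positive, with mean $1$ on every centred torus. Taking Fourier coefficients shows that its Taylor coefficients have modulus at most $2$.

Substitute the series $a=(F-F_0)/\operatorname{Im}F_0$ and $b=(G-G_0)/\operatorname{Im}G_0$. In the submultiplicative norm $\sum_k\|\cdot_k\|_{\mathcal A}(3M)^{-k}$, both have size at most $1/2$. The composite thus has size at most $2(4-1)=6$. Its $k$-th coefficient has norm at most $6(3M)^k\le(18M)^k$. ∎

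We measure how well $w\in\mathbb H$ represents $s\in\mathbb R$ by the quantity
$$J(w,s)=\frac{|w-s|^2}{\operatorname{Im}w}.$$
It satisfies $|w-s|\le J(w,s)$. It is positively homogeneous in the pair $(w,s)$ and, by the Cauchy–Schwarz inequality, subadditive in that pair.

Fix $\eta=2^{-m}$, with an integer $m\ge1$ to be chosen. The next lemma handles one activation. Its dyadic decomposition is the one used for operator moduli of continuity by Aleksandrov and Peller (2010).

**Lemma 11.** Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$. There are a $1$-Lipschitz function $\tilde\sigma$ and holomorphic maps $\Psi^\pm:\mathbb H^2\to\mathbb H$ such that, for all $s\in\mathbb R$ and $u,v\in\mathbb H$,
$$|\tilde\sigma(s)-\sigma(s)|\le C\eta(1+s^2),\qquad J\big(\Psi^\pm(u,v),\pm\tilde\sigma(s)\big)\le Cm\,\big(J(u,s)+J(v,-s)\big).$$

*Proof.* First let $\beta$ be entire of exponential type at most $\omega$, and real and bounded by $1/2$ on $\mathbb R$. Define
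$$\Psi_\beta(u,v)=\frac{\sin(\omega(u+v)/2)+\beta((u-v)/2)}{\cos(\omega(u+v)/2)}.$$
Write $\omega(u+v)/2=a+ib$ and $z=(u-v)/2$, so that $\omega|\operatorname{Im}z|<b$. Bernstein's inequality gives $|\beta^{(k)}|\le\omega^k/2$ on $\mathbb R$. Expanding around $\operatorname{Re}z$, we get $|\operatorname{Re}\beta(z)|<\frac12\cosh b$ and $|\operatorname{Im}\beta(z)|<\frac12\sinh b$. Therefore
$$|\cos(a+ib)|^2\operatorname{Im}\Psi_\beta=\sinh b\cosh b+\operatorname{Re}\beta(z)\sin a\sinh b+\operatorname{Im}\beta(z)\cos a\cosh b>0.$$
So $\Psi_\beta$ maps $\mathbb H^2$ into $\mathbb H$.

The Schwarz–Pick lemma on $\mathbb H^2$ states that, for $w=\Psi_\beta(u,v)$ and $w'=\Psi_\beta(u',v')$,
$$\frac{|w-\overline{w'}|^2}{\operatorname{Im}w\operatorname{Im}w'}\le\max\Big\{\frac{|u-\overline{u'}|^2}{\operatorname{Im}u\operatorname{Im}u'},\ \frac{|v-\overline{v'}|^2}{\operatorname{Im}v\operatorname{Im}v'}\Big\}.$$
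Take $(u',v')=(s+i\tau,-s+i\tau)$, for which $w'=\beta(s)/\cosh(\omega\tau)+i\tanh(\omega\tau)$. Multiplying by $\tau$ and letting $\tau\to0$ gives the Julia inequality
$$J\big(\Psi_\beta(u,v),\beta(s)\big)\le\omega\max\{J(u,s),J(v,-s)\}.\tag{8}$$

Now let $\sigma_0$ agree with $\sigma$ on $[-1/\eta,1/\eta]$ and be constant on each side of this interval. Then $|\sigma_0(s)-\sigma(s)|\le\eta s^2$. Let $k$ be the probability density proportional to $(\sin(s/4)/s)^4$, and let $k_h=k(\cdot/h)/h$. The function $\sigma_0*k_h$ has exponential type at most $1/h$ and is within $Ch$ of $\sigma_0$. Set
$$\tilde\sigma=\sigma_0*k_\eta=\sigma_0*k_{2^m}+\sum_{j=-m}^{m-1}\big(\sigma_0*k_{2^j}-\sigma_0*k_{2^{j+1}}\big).$$
This function is $1$-Lipschitz and satisfies the first inequality. Each of the $2m+1$ terms has the form $(C/\omega)\beta$, with $\beta$ and $\omega$ as above. Let $\Psi^\pm$ be the sum of the corresponding maps $(C/\omega)\Psi_{\pm\beta}$. The second inequality follows from (8), homogeneity and subadditivity. ∎

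We now prove the proposition. By a *value at level $l$* we mean a unit of layer $l$, or a combination of such units with coefficients of $\ell^1$ norm at most $1$. Attach a quadratic form to each value by the rules
$$Q_{\phi_j(y_j)}=y_j^2,\qquad Q_{\sum a_jz_j}=\sum_j|a_j|\,Q_{z_j},\qquad Q_{\sigma(z)}=Q_z.$$
By induction $z^2\le Q_z$, and the coefficients of $Q_z$ sum to at most $1$. Write $\Phi=g(S)$, with $S$ a value at level $L-1$ and $g$ the last activation. Choose a probability vector $\mu$ with $Q_S\le\|\cdot\|_\mu^2$. This choice depends only on the weights.

**The inner layers.** Let $r=1-\eta$. We claim that each value $z$ at level $l\le L-1$ admits a real function $\tilde z$ and $C_L$-admissible maps $F^\pm$ such that, on all of $\mathbb R^p$,
$$|\tilde z-z|+J\big(F^+(r,\cdot),\tilde z\big)+J\big(F^-(r,\cdot),-\tilde z\big)\le C_L\,\eta\,m^{l-1}(1+Q_z).\tag{9}$$

For a first-layer unit, take $\tilde z=z$ and write
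$$\pm\phi_j(\tau)=\big(\pm\phi_j(\tau)+2|\tau|\big)+\big(-2|\tau|\big).$$
Each summand $\psi$ is $3$-Lipschitz and satisfies $|\tau|\le|\psi(\tau)|\le3|\tau|$. Hence $1/(\psi+i)$ and its derivative have $L^2(\mathbb R)$ norms at most $C$. Since $\int(1+|\xi|)^{1/2}(1+\xi^2)^{-1}d\xi<\infty$, Plancherel's identity and the Cauchy–Schwarz inequality show that the unimodular function
$$b(y)=\frac{\psi(y_j)-i}{\psi(y_j)+i}=1-\frac{2i}{\psi(y_j)+i}$$
has $\|b\|_{\mathcal A}\le C$. Thus
$$F_\psi=i\,\frac{1+\zeta b}{1-\zeta b}=i+2i\sum_{k\ge1}b^k\zeta^k$$
is $C$-admissible. Its value at $\zeta=1$ is $\psi(y_j)$, and direct calculation gives
$$J\big(F_\psi(r,y),\psi(y_j)\big)=\frac{1-r}{1+r}\big(1+\psi(y_j)^2\big)\le\eta(1+9y_j^2).$$
Adding the maps for the two summands proves (9) for first-layer units.

For a combination $z=\sum a_jz_j$, take
$$\tilde z=\sum_ja_j\tilde z_j,\qquad F^\pm=i\eta+\sum_{a_j\ne0}|a_j|\,F_j^{\pm\operatorname{sign}a_j}.$$
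Then (9) follows from the subadditivity of $J$.

For a unit $\sigma(z)$, take the function $\tilde\sigma(\tilde z)$ and the maps $\Psi^\pm(F^+,F^-)$ from Lemma 11. These maps are admissible by Lemma 10, and the $J$ terms grow by a factor of at most $Cm$. Moreover,
$$|\tilde\sigma(\tilde z)-\sigma(z)|\le|\tilde z-z|+C\eta(1+Q_z).$$
This completes the proof of (9).

Applying (9) to $S$, we obtain a $C_L$-admissible map $G$ such that
$$|G(r,y)-S(y)|\le\Delta=C_L\,\eta\,m^{L-2}\quad\text{and}\quad|S(y)|\le1\qquad\text{whenever }\|y\|_\mu\le1.\tag{10}$$

**The last layer.** For $s\in[-1,1]$, the map $\frac1\pi\log(G-s)=\sum_k\Lambda_{s,k}\zeta^k$ is $C_L$-admissible by Lemma 10. Its imaginary part $\vartheta_s(\zeta,y)$ is harmonic in $\zeta$ and takes values in $(0,1)$. With $T=1/\eta$, define
$$P_s=\sum_{k=0}^{T-1}\Big(1-\frac kT\Big)\operatorname{Im}\Lambda_{s,k}.$$
Then $\|P_s\|_{\mathcal A}\le C_L^T$. The map $s\mapsto P_s$ is continuous in $\mathcal A$, because $\Lambda_{s,k}$ is a polynomial in $G_1,\dots,G_k$ and $(G_0-s)^{-1}$ for $k\ge1$.

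The number $P_s(y)$ is the integral of the boundary values of $\vartheta_s(\cdot,y)$ against the Fejér kernel of order $T$. At angle $\varphi\in[-\pi,\pi]$, this kernel is at most $\min\{T,\pi^2/(T\varphi^2)\}$. The Poisson kernel at $r$ is at least $\eta/(\eta^2+\varphi^2)$. Therefore
$$0\le P_s\le C\,\vartheta_s(r,\cdot),\qquad0\le1-P_s\le C\,\big(1-\vartheta_s(r,\cdot)\big).$$
Since $\pi\vartheta_s(r,y)$ is the argument of $G(r,y)-s$, estimate (10) gives
$$\big|P_s(y)-\mathbf 1\{S(y)<s\}\big|\le\min\Big\{1,\frac{C\Delta}{|S(y)-s|}\Big\}\qquad\text{for }\|y\|_\mu\le1.$$

Replacing $P_s$ by $3P_s^2-2P_s^3$ turns this error into at most three times its square, whose integral over $s$ is $O(\Delta)$. Now $g(S)=g(1)-\int_{-1}^1g'(s)\mathbf 1\{S<s\}\,ds$ when $|S|\le1$. Hence
$$F=g(1)-\int_{-1}^1g'(s)\,\big(3P_s^2-2P_s^3\big)\,ds$$
is within $C\Delta$ of $\Phi$ on $\{\|y\|_\mu\le1\}$, and $\log\|F\|_{\mathcal A}\le C_LT$. We can achieve $C\Delta\le\delta$ with $T=2^m\le C_L\delta^{-1}\log^{L-2}(2/\delta)$. ∎

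### B.3 Gluing local approximations

**Lemma 12.** Let $\rho,D\ge1$ and $\delta\in(0,1/2]$. Let $Y\subset[-\rho,\rho]^p$ and $\Phi:Y\to\mathbb R$, and let $y^1,\dots,y^M\in Y$ be a $\frac1{20}$-net of $Y$ for $\|\cdot\|_\mu$. Suppose that there are real functions $F_i$ with $\|F_i\|_{\mathcal A}\le D$ and
$$|F_i(y)-\Phi(y)|\le\delta\qquad\text{for }y\in Y\text{ with }\|y-y^i\|_\mu\le1.$$
Then some real $F$ with $\|F\|_{\mathcal A}\le(MD\rho/\delta)^C$ is within $2\delta$ of $\Phi$ on $Y$.

*Proof.* We build an approximate partition of unity from a random projection of Johnson–Lindenstrauss type. Set $c_0=1/20$, $m=\lceil\log(6MD/\delta)\rceil$ and $k=\lceil C\rho^4m\rceil$. Independently draw indices $j_1,\dots,j_k$ from $\mu$, standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^m$, and a vector $Z\sim N(0,c_0^2I_m)$. Let
$$\Gamma y=k^{-1/2}\sum_{l=1}^ky_{j_l}\,g_l.$$
Let $O_i$ be the Euclidean ball of radius $4c_0\sqrt m$ around $\Gamma y^i$, and define
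$$\chi_i(y)=\mathbb P\Big(\Gamma y+Z\in O_i\setminus\bigcup_{l<i}O_l\Big),\qquad F=\sum_i\chi_iF_i.$$

Fix $y\in Y$ and $i$. Given the indices, $\Gamma(y-y^i)+Z$ is a centred Gaussian vector with covariance $vI_m$ for some $v$. By Hoeffding's inequality, except with probability $e^{-m}$,
$$\|y-y^i\|_\mu^2\le v\le\|y-y^i\|_\mu^2+2c_0^2.$$
The chi-squared distribution with $m$ degrees of freedom has tail at most $(\lambda e^{1-\lambda})^{m/2}$ beyond $\lambda m$, on either side of its mean. For $\lambda=5$ and $\lambda=1/25$, this is at most $e^{-m}$. Consequently:

- if $\|y-y^i\|_\mu\le c_0$, then $\Gamma y+Z\in O_i$ with probability at least $1-2e^{-m}$;
- if $\|y-y^i\|_\mu>1$, then $\chi_i(y)\le2e^{-m}$.

In particular, $1-2e^{-m}\le\sum_i\chi_i\le1$ on $Y$. Since $|\Phi|\le2D$ on $Y$, we get $|F-\Phi|\le\delta+6MDe^{-m}\le2\delta$.

It remains to bound the norm. The density of $Z$ at $w$ equals $(2\pi c_0^2)^{-m/2}\,\mathbb E\,e^{-i\Xi^Tw}$, with $\Xi\sim N(0,c_0^{-2}I_m)$ independent of the other variables. Inserting this in the definition of $\chi_i$ gives
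$$\|\chi_i\|_{\mathcal A}\le(2\pi c_0^2)^{-m/2}\operatorname{vol}(O_i)\ \mathbb E\big(1+\|\Gamma^T\Xi\|_1\big)^{1/4}\le(16e)^{m/2}\big(1+20\sqrt{km}\big)^{1/4}.$$
The bound on $\|F\|_{\mathcal A}$ follows. ∎

### B.4 Proof of Theorem 5

Replace the activations of the last hidden layer by their piecewise linear interpolants on $\epsilon\mathbb Z$. This changes $f$ by at most $\epsilon^\alpha$, and produces $\epsilon^{\alpha-1}$ times an element of $\mathcal N_{L,1}$. So it suffices to approximate $f\in\mathcal N_{L,1}$ within $\epsilon$.

**A Fourier representation.** Let $U\in\mathcal U^p$ be the first weight matrix of $f$, and set
$$n=\lceil1+\log R(\epsilon_L)\rceil,\qquad t=\max\{\epsilon,\ 20eC_0n\epsilon_L\},\qquad\delta=\frac{\epsilon}{8t}.$$
By (1) we have $t\le C$, so $\log(2/\delta)\le C\log(2/\epsilon)$. Whichever term attains the maximum defining $t$, it follows that $\delta^{-1}\log^{L-2}(2/\delta)\le C_Ln$. Lemma 6 gives $H(t/20)\le32n$.

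Rescale each activation by $\sigma\mapsto\sigma(t\,\cdot)/t$. Each unit of the last hidden layer of $f$ then takes the form $t\,\Phi(Ux/t)$, with $\Phi$ as in Proposition 7. Let $\mu$ be its probability vector. The set $Y=UK/t$ lies in $[-1/\epsilon,1/\epsilon]^p$ and contains a $\frac1{20}$-net for $\|\cdot\|_\mu$ with at most $e^{32n}$ points.

For each net point $y^i$, the function $\Phi(y^i+\cdot)-\Phi(y^i)$ is computed by a network with the same weights and shifted activations. Proposition 7 applies to it with the same $\mu$. It provides the local approximations required by Lemma 12, with $D=e^{C_Ln}+1/\epsilon$.

Glue these approximations and sum over the last hidden layer. We find that $f$ is within $2t\delta=\epsilon/4$ on $K$ of a real function $\int e^{i\xi^TUx/t}\,d\nu(\xi)$ with
$$\int(1+\|\xi\|_1)^{1/4}\,d|\nu|\le B_0=\big(R(\epsilon_L)/\epsilon\big)^{C_L}.$$
Discarding the frequencies with $\|\xi\|_1>(4B_0/\epsilon)^4$ costs at most another $\epsilon/4$. Let $B_1=(4B_0/\epsilon)^4/\epsilon$. Since $\mathcal U$ is convex and symmetric, the remaining vectors $U^T\xi/t$ lie in $B_1\mathcal U$. Taking real parts, we obtain
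$$\big|f(x)-\beta\,\mathbb E\cos(B_1u^Tx+\varphi)\big|\le\epsilon/2\qquad(x\in K),$$
for some $\beta\in[0,B_1]$ and some random pair $(u,\varphi)\in\mathcal U\times\mathbb R$.

**Sampling.** Replace the expectation by an average over $N_0$ independent samples $(u_k,\varphi_k)$. Given the samples, $K$ has an $s$-net with at most $e^{H(s)}$ points for the empirical $L^2$ seminorm of the forms $u_k^Tx$. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected uniform error is at most
$$2\beta\Big(B_1s+\sqrt{2(1+H(s))/N_0}\Big).$$
This is at most $\epsilon/4$ for $s=\epsilon/(16B_1^2)$ and $N_0=\lceil512B_1^2\epsilon^{-2}(1+H(s))\rceil$. Fix a sample that achieves this error.

**Passing to ReLUs.** Interpolate each function $\tau\mapsto\cos(B_1\tau+\varphi_k)$ linearly on $m=\lceil8B_1^2/\epsilon\rceil$ equal subintervals of $[-1,1]$. This costs at most $\epsilon/4$ in total. The result is a ReLU network with $mN_0$ units, inner weights in $\mathcal U$ and biases in $[-1,1]$. Its outer coefficients have total modulus at most $B_1+2mB_1^2$. Since $H$ is nonincreasing and $H(s)\le d\log(1+2/s)$, all the stated bounds hold after enlarging $C_L$. ∎

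## Appendix C. Proofs of the special cases

**Volumes.** Fix all rows of $U$ but one, say $u$. By Fubini's theorem, $\operatorname{vol}(UK)$ is an integral of the widths, in direction $u$, of the fibres of $K$ over the other rows. It is therefore convex in $u$. For $\mathcal U=B_1^d$, the supremum defining $V_n$ is thus attained when the rows are signed coordinate vectors, that is, by a coordinate projection.

For $K=B_q^d$, this gives $V_n=\operatorname{vol}(B_q^n)$ for $n\le d$, and $V_n=0$ for $n>d$. For $K=\mathcal U=B_2^d$, Hadamard's inequality gives the same values. The inclusions $n^{-1/q}B_\infty^n\subset B_q^n\subset n^{1-1/q}B_1^n$ show that
$$(2n^{-1/q})^n\le V_n\le(2e\,n^{-1/q})^n\qquad(1\le n\le d).\tag{11}$$

Let $\epsilon\le1$ and $\lambda=\epsilon^{-\theta}$. By (11), the $n$-th term of $R(\epsilon)$ is at most $\big((2e^2\lambda)^n/n!\big)^{1/\theta}$, where $1\le1/\theta\le2$. If $d\ge\lambda$, the term with $n=\lfloor\lambda\rfloor$ is at least $2^n$. Hence
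$$\log R(\epsilon)\le C\epsilon^{-\theta}\quad\text{for all }d,\qquad\log R(\epsilon)\ge c\,\epsilon^{-\theta}\quad\text{for }d\ge\epsilon^{-\theta}.\tag{12}$$

**Proof of Corollary 8.** The exponential lower bounds follow from (12) and Theorem 3, applied with parameter $(32\epsilon)^{1/\alpha}$. For the upper bounds, use (12) and Theorem 5 with parameter $(\epsilon/2)^{1/\alpha}$. When $q<\infty$, (11) gives $\sup_nV_n/s^n\le\exp((2e/s)^q)$. By Lemma 6, $H(t)\le(C/t)^q$ for $t\le1$, so the bound of Theorem 5 does not depend on $d$.

It remains to prove the lower bound $d/2$ on the cube. There, $f(x)=\|x\|_1/d$ agrees with an element of $\mathcal N_{L,\alpha}$ whose last activation clips to $[0,1]$. If $N\le d/2$, every element of $\mathcal F_N$ is constant on a subspace of dimension at least $d/2$. An extreme point of the intersection of this subspace with the cube has at least $d/2$ coordinates equal to $\pm1$. At that point $f\ge1/2$, while $f(0)=0$. The error is therefore at least $1/4$. ∎

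**Proof of Corollary 9.** The map $f\mapsto f(r_d\,\cdot)/r_d$ is a bijection of $\mathcal N_{2,1}$. It turns accuracy $\epsilon$ on $r_dB_q^d$ into accuracy $\epsilon/r_d$ on $B_q^d$. By Theorem 5 and (12), size and weights at most $d\exp(C(r_d/\epsilon)^\theta)$ suffice. These are polynomial in $d$ when $r_d^\theta=O(\log d)$.

Conversely, fix $\epsilon\le\epsilon_0$ and apply Corollary 8 at accuracy $\max\{\epsilon/r_d,\ d^{-1/\theta}\}$. For all large $d$, some network in the class requires $\exp(c_1\min\{(r_d/\epsilon)^\theta,d\})$ units. This is polynomially bounded only if $r_d^\theta=O(\log d)$. ∎
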